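\documentclass[11pt,reqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
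\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\pen}{pen}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Near-Optimal Tight Diagonal Frame Decompositions\\ for Arbitrary Matrices and Symmetric Unimodal Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear inverse problems with Gaussian white noise and study the smallest mean squared error that filtering in a tight diagonal frame decomposition can achieve, when the frames, their redundancy, the quasi-singular values and the nonlinear filters are all adapted to the data distribution. For every matrix, and for data whose coefficients in an orthonormal basis are independent symmetric unimodal variables multiplied by arbitrarily dependent random scales, we determine this error up to an absolute constant times the logarithm of the kurtosis of the coefficients. The answer is an explicit resolvent formula, and the logarithm cannot be removed. For Gaussian spike-and-slab priors with nonincreasing inclusion probabilities and coefficient variances, a direct algorithm of cubic cost gives a decomposition of linear size in which soft thresholding is optimal up to a logarithm of the smallest inclusion probability. No compatibility between the basis and the matrix is assumed. As applications, we quantify the gain over the singular value decomposition and characterize when tight decompositions can compete with the Bayes estimator.
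\end{abstract}

\section{Introduction}

This paper asks how accurately an inverse problem can be solved with a tight diagonal frame decomposition (DFD) that is adapted to the data. Let $\bA\in\R^{N\times M}$ have rank $R\ge1$, and let
\begin{equation}\label{eq:model}
y=\bA x+\delta\xi ,
\end{equation}
where $\delta>0$, the signal $x$ is a square integrable random vector, and $\xi$ is a standard Gaussian vector independent of $x$.

\begin{problem}\label{prob}
Given $\bA$, $\delta$ and the law of $x$, find $K\in\mathbb N$, matrices $\bU=[u_1,\dots,u_K]$, $\bV=[v_1,\dots,v_K]$, $\bD=\diag(d_1,\dots,d_K)\succ0$, and filters $f_k\colon\R\to\R$ with the following properties:
\begin{enumerate}
\item \textbf{Tightness:} $\bU$ and $\bV$ are Parseval frames for $\ker(\bA)^\perp$ and $\ran(\bA)$,
\item \textbf{Decomposition:} $\bA^\top\bV=\bU\bD$,
\item \textbf{Optimality:} the error $\MSE(\cR)=\E\norm{\cR(y)-x}^2$ is as small as possible, where
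\begin{equation}\label{eq:rec}
\cR(y)=\sum_{k=1}^K f_k(\inner{y}{v_k})\,u_k .
\end{equation}
\end{enumerate}
\end{problem}

We admit all Borel filters of polynomial growth and write $\OPT$ for the infimum of the error.

Data-aware tight DFDs were introduced by Ebner, Lorenz and Staudigl \cite{ELS}. For prescribed $K$ and $\bD$, they minimize the $\ell^1$-norm of the frame coefficients of a training set over a Stiefel manifold, and they analyze convergence to stationary points. In their experiments with Gaussian noise the learned frame outperforms the singular value decomposition (SVD). They leave the best choice of $\bD$ open, and their analysis does not bound the reconstruction error. It is therefore natural to ask how well such a method can do, how a nearly best decomposition can be found, and how much it gains over the SVD.

Our answers are expressed through one function. For $\psi\in\R^M$ and $\lambda\ge0$ let
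\begin{equation}\label{eq:Phi}
\Phi(\psi,\lambda)=\min_{p\in\R^N}\Big\{\lambda\norm{\psi-\bA^\top p}^2+\delta^2\norm p^2\Big\}
=\lambda\delta^2\,\big\langle\psi,(\delta^2\Id+\lambda\bA^\top\bA)^{-1}\psi\big\rangle .
\end{equation}
The minimizer is a Tikhonov regularized solution of the vaguelette equation $\bA^\top p=\psi$.

\subsection{Main contributions}

We first determine the order of $\OPT$. Suppose that $x=\sum_i\sqrt{\Lambda_i}\,\gamma_i\psi_i$ in an orthonormal basis $(\psi_i)$, where the $\gamma_i$ are independent centered uniform variables of variance one and $\Lambda$ is an independent nonnegative vector with arbitrarily dependent entries. This includes independent symmetric unimodal coefficients and Gaussian scale mixtures. If the $i$th coefficient has finite kurtosis $\vartheta_i$, then Theorem~\ref{thm:main} states that, for every $\bA$ and $\delta$,
\[
\frac56\sum_i\E\,\Phi(\psi_i,\Lambda_i)\ \le\ \OPT\ \le\ 320\sum_i\log(3+\vartheta_i)\,\E\,\Phi(\psi_i,\Lambda_i).
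\]
For Gaussian or Laplace coefficients the two sides differ by an absolute constant. The theorem also covers redundant dictionaries with a restricted isometry property. Its upper bound comes with no control of $K$.

For sparse data we then give an efficient construction. Suppose that the $i$th coefficient is centered Gaussian of variance $\lambda_i$ with probability $\rho_i$ and zero otherwise, and that $\rho_i$ and $\rho_i\lambda_i$ are nonincreasing. Algorithm~\ref{alg} computes a tight DFD with $K\le3M$, including its quasi-singular values, by one triangular recursion and a completion step. Soft thresholding in it has error at most $100\log(e/\min_i\rho_i)\,\OPT$ (Corollary~\ref{cor:sparse}). Thus one obtains a global guarantee without nonconvex optimization. The underlying upper bound, Theorem~\ref{thm:alg}, also applies to non-Gaussian data that are sparse in a redundant Parseval frame.

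Two applications follow. For i.i.d.\ Bernoulli--Gaussian coefficients with parameter $\rho$ and delocalized singular vectors, replacing the best filtered SVD by the best tight DFD has the same effect as multiplying the noise variance by $\rho$, up to a logarithm (Corollary~\ref{cor:svd}). For injective $\bA$ and Gaussian priors that are diagonal in $(\psi_i)$, the worst ratio of $\OPT$ to the Bayes risk is $\max_i\norm{\bA\psi_i}^2\norm{(\bA^\top)^\dagger\psi_i}^2$ up to a constant (Corollary~\ref{cor:bayes}).

The lower bounds hold however the decomposition is learned. The upper bounds assume that the data model is known; Remark~\ref{rem:robust} treats model errors for Algorithm~\ref{alg}. Throughout, synthesis uses the canonical dual, which is $\bU$ itself. Other dual frames are not covered.

\subsection{Related work}

Thresholding is minimax optimal, or nearly so, in the wavelet--vaguelette decomposition \cite{Don95}, the biorthogonal curvelet decomposition \cite{CD02} and needlet frames \cite{KPPW}, each for particular operators and smoothness classes. The regularization theory of general DFDs \cite{FH20,EFLSH,EH24} takes the decomposition as given. Closest to our question are Kalifa and Mallat \cite{KM03}. They give sufficient conditions on a basis, including near-diagonality of the noise covariance, and construct such a basis for a class of deconvolution problems. The ForWaRD method \cite{NCB04} combines regularized deconvolution with wavelet thresholding, and the first step of Algorithm~\ref{alg} uses the same idea. We are not aware of earlier matching bounds over all tight decompositions and all filters for a general operator.

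Optimal learned linear reconstructions are known among spectral filters \cite{BK23} and among Tikhonov regularizers \cite{ADLRS}. Banert et al.\ \cite{BBLT} show that symmetry constraints on learned affine reconstructions can cause a performance gap. Our lower bound also comes from a symmetry, that of the Jacobian of transform-domain filtering, which is noted for denoisers in \cite{RS19}. We combine it with an argument of van Trees type \cite{GL95}.

Several ideas come from quantum hypothesis testing, where Parseval frames describe measurements. The double spectral sum in our formula has the form used by Nussbaum and Szko\l a \cite{NS09}, and orthogonalization of spectrally truncated vectors appears in the work of Li \cite{Li14}. Our recursion is that of the auxiliary sequence of the Kaczmarz algorithm \cite{KwM01,HS05}, and the factor $4$ in \eqref{eq:noise} is a version of Gao's quantum union bound \cite{Gao15}. The general upper bound uses the basic inequality of penalized least squares \cite{BM01} and the mixture martingale of Robbins and Siegmund \cite{RS70}.

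\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean and operator norms and $\norm\cdot_F$ for the Frobenius norm. Let $\cH=\ker(\bA)^\perp$. Let $w_1,\dots,w_M$ be an orthonormal basis of right singular vectors, with singular values $\sigma_1\ge\dots\ge\sigma_R>0=\sigma_{R+1}=\dots=\sigma_M$. With $t_j=\delta/\sigma_j\in(0,\infty]$, we have
\begin{equation}\label{eq:spec}
\Phi(\psi,\lambda)=\sum_{j=1}^M\frac{\lambda\delta^2}{\delta^2+\lambda\sigma_j^2}\inner{\psi}{w_j}^2
\ \ge\ \frac12\sum_{j=1}^M\min\{\lambda,t_j^2\}\inner{\psi}{w_j}^2 .
\end{equation}
In particular, $\Phi$ is nondecreasing and concave in $\lambda$.

\subsection{Tight decompositions}

A matrix $\bU$ is a Parseval frame for a subspace if $\bU\bU^\top$ is the orthogonal projection onto it. A \emph{tight DFD} is a triplet with the first two properties of Problem~\ref{prob}. It is obtained from any $u_k\in\cH$ and $d_k>0$ with
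\begin{equation}\label{eq:moments}
\sum_ku_ku_k^\top=\Id_\cH,\qquad\sum_kd_k^2u_ku_k^\top=\bA^\top\bA
\end{equation}
by setting $v_k=d_k(\bA^\top)^\dagger u_k$; compare \cite[Section 3.2]{ELS}. Let $\soft_\tau(s)=\sign(s)\max\{|s|-\tau,0\}$. The standard one-parameter thresholding method \cite{FH20} is
\begin{equation}\label{eq:soft}
\cR_\alpha(y)=\sum_kd_k^{-1}\soft_{\alpha/d_k}(\inner y{v_k})\,u_k=\sum_k\soft_{\alpha/d_k^2}(\inner{\bA^\dagger y}{u_k})\,u_k .
\end{equation}
The following lemma lets us design the active frame elements first and restore tightness afterwards.

\begin{lemma}[Completion]\label{lem:complete}
Let $\bQ=[q_1,\dots,q_n]$ have nonzero columns in $\ran(\bA)$ and satisfy $\norm{\bA^\top\bQ}\le1$. Let $\tau_i>0$, and fix $\alpha>0$ with $\alpha\sum_i\norm{q_i}^2/\tau_i\le1/2$. For $0<t<\min\{1,\sigma_R/\sqrt2,\sigma_1^{-2}\}$ and $\theta=\sqrt{1-t}$, there is a tight DFD with $K\le n+2R$ whose first $n$ elements are
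\begin{equation}\label{eq:active}
u_i=\theta\bA^\top q_i,\qquad d_i=\sqrt{\alpha/(\theta\tau_i)},\qquad v_i=\theta d_iq_i .
\end{equation}
As $t\to0$, its reconstruction $\cR_\alpha(y)$ converges in mean square to $\sum_{i\le n}\soft_{\tau_i}(\inner y{q_i})\bA^\top q_i$.
\end{lemma}

\begin{proof}
On $\cH$, put $\bB=\Id-\sum_{i\le n}u_iu_i^\top$ and $\bC=\bA^\top\bA-\sum_{i\le n}d_i^2u_iu_i^\top$. Then $t\Id\preceq\bB\preceq\Id$. Since $\bC=\bA^\top(\Id-\sum_{i\le n}v_iv_i^\top)\bA$ and $\sum_{i\le n}\norm{v_i}^2\le1/2$, we also have $\frac12\sigma_R^2\Id\preceq\bC\preceq\sigma_1^2\Id$. Hence $t^2\bB\preceq\bC\preceq t^{-2}\bB$, and
\[
\bB_+=\frac{\bC-t^2\bB}{t^{-2}-t^2},\qquad\bB_-=\bB-\bB_+
\]
are positive semidefinite with $t^{-2}\bB_++t^2\bB_-=\bC$. Factor $\bB_\pm=\bU_\pm\bU_\pm^\top$ with at most $R$ columns each. Append the columns of $\bU_+$ with $d_k=1/t$ and those of $\bU_-$ with $d_k=t$. This gives \eqref{eq:moments}.

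The first $n$ terms of \eqref{eq:soft} sum to $\theta^2$ times the claimed limit. Let $z=\bA^\dagger y$. The terms from $\bU_+$ sum to a vector of norm at most $\norm{\bB_+}\norm z$, and $\norm{\bB_+}\to0$. Those from $\bU_-$ sum to a vector of norm at most $\norm z$, which vanishes if $\norm z\le\alpha/t^2$. Dominated convergence finishes the proof.
\end{proof}

\begin{remark}\label{rem:l1}
If $\bA^\top\bQ$ is already a Parseval frame for $\cH$, then $\bB=t\Id$, and the appended vectors tend to zero. So when $K$ and $\bD$ are free, the infimum of the $\ell^1$-objective of \cite{ELS} over tight DFDs equals its infimum over all Parseval frames for $\cH$. It depends on $\bA$ only through its kernel. This is why Problem~\ref{prob} selects the decomposition by its reconstruction error.
\end{remark}

\subsection{The data model}

\begin{assumption}\label{ass}
We have $x=\bPsi c$ with $\bPsi=[\psi_1,\dots,\psi_n]\in\R^{M\times n}$, and the following hold.
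\begin{enumerate}
\item $c_i=\sqrt{\Lambda_i}\,\gamma_i$, where the $\gamma_i$ are independent and uniform on $[-\sqrt3,\sqrt3]$, and $\Lambda\in[0,\infty)^n$ is independent of $\gamma$. Moreover, $0<\E c_i^4<\infty$. We put $\vartheta_i=\E c_i^4/(\E c_i^2)^2$.
\item There are $\kappa\ge1$ and a family $\mathcal S$ of index sets, containing the support of $\Lambda$ almost surely, such that
$\kappa^{-1}\norm b^2\le\norm{\bPsi b}^2\le\norm b^2$
whenever $b$ is supported in the union of two members of $\mathcal S$.
\end{enumerate}
\end{assumption}

Orthonormal systems satisfy the second condition with $\kappa=1$. By Khintchine's theorem \cite[Section V.9]{Fel}, every symmetric unimodal law is a scale mixture of centered uniform laws. The first condition therefore covers $c_i=s_iZ_i$ whenever the $Z_i$ are independent, symmetric and unimodal, $s$ is any random vector independent of $Z$, and the fourth moments are finite. Examples are Besov priors \cite{LSS09} and spike-and-slab priors \cite{ASS98}, also with dependent supports. Coefficients that vanish almost surely are simply omitted.

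\section{The optimal error of tight frame decompositions}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $\bA$ and $\delta$,
\[
\frac56\sum_{i=1}^n\E\,\Phi(\psi_i,\Lambda_i)\ \le\ \OPT\ \le\ 320\,\kappa\sum_{i=1}^n\log(3+\vartheta_i)\,\E\,\Phi(\psi_i,\Lambda_i).
\]
\end{theorem}

Both inequalities rest on the fact that \eqref{eq:rec} is a gradient field in the variable $\bA^\dagger y$. This forces a symmetry, which gives the lower bound. For the upper bound we construct one good gradient field and approximate it by filtered DFDs.

\subsection{A lower bound for all frames and filters}

The next statement does not use tightness. It therefore also applies to the relaxed decompositions of \cite[Section 3.3]{ELS}, in which only $\bU$ is Parseval.

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{ass}, every map \eqref{eq:rec} with $\bA^\top v_k=d_ku_k$ satisfies
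\[
\MSE(\cR)\ge\frac56\sum_i\E\,\Phi(\psi_i,\Lambda_i).
\]
If the $\gamma_i$ are standard Gaussian instead of uniform, the same holds with $1$ in place of $5/6$.
\end{proposition}

\begin{proof}
Condition on $\Lambda=\lambda$, and let $S$ be the support of $\lambda$. Define
\[
\mu(x)=\E_\xi\,\cR(\bA x+\delta\xi),\qquad\bJ(x)=\delta^{-1}\E_\xi\big[\cR(\bA x+\delta\xi)\,\xi^\top\big].
\]
Both are smooth and of polynomial growth. Differentiating the Gaussian density gives $\mathrm D\mu=\bJ\bA$. The component of $\xi$ orthogonal to $v_k$ is centered and independent of $\inner\xi{v_k}$. Thus $\bJ(x)=\sum_k\eta_k(x)u_kv_k^\top$ with scalars $\eta_k(x)$. It follows that $\bJ\bA=\sum_k\eta_kd_ku_ku_k^\top$ is symmetric, so
\begin{equation}\label{eq:sym}
\mathrm D\mu(x)=\bA^\top\bJ(x)^\top .
\end{equation}
Bessel's inequality for the orthonormal random variables $1,\xi_1,\dots,\xi_N$, together with $\sum_{i\in S}\psi_i\psi_i^\top\preceq\Id$, yields
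\begin{equation}\label{eq:bv}
\E_\xi\norm{\cR(y)-x}^2\ge\norm{\mu(x)-x}^2+\delta^2\norm{\bJ(x)}_F^2\ge\norm{\mu(x)-x}^2+\delta^2\sum_{i\in S}\norm{\bJ(x)^\top\psi_i}^2 .
\end{equation}

Let $\omega(s)=(3-s^2)/2$. Then $\E\,\omega(\gamma_i)^2=6/5$, and integration by parts gives $\E[\gamma_ih(\gamma_i)]=\E[\omega(\gamma_i)h'(\gamma_i)]$ for smooth $h$. Put $p_i=\E[\omega(\gamma_i)\bJ(x)^\top\psi_i]$. By \eqref{eq:sym} and the Cauchy--Schwarz inequality,
\[
\E\big[\gamma_i(\mu(x)-x)\big]=\sqrt{\lambda_i}\,(\bA^\top p_i-\psi_i),\qquad\norm{p_i}^2\le\tfrac65\,\E\norm{\bJ(x)^\top\psi_i}^2 .
\]
Average \eqref{eq:bv} over $\gamma$ and apply Bessel's inequality for $(\gamma_i)$ to the first term. The conditional error is at least
\[
\sum_{i\in S}\Big(\lambda_i\norm{\bA^\top p_i-\psi_i}^2+\tfrac56\delta^2\norm{p_i}^2\Big)\ge\frac56\sum_{i\in S}\Phi(\psi_i,\lambda_i).
\]
Now average over $\Lambda$, noting that $\Phi(\psi,0)=0$. In the Gaussian case take $\omega\equiv1$.
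\end{proof}

\subsection{A gradient field with small error}

A large coefficient should be recovered along more singular directions than a small one. We therefore replace the line $s\mapsto s\psi_i$ by the piecewise linear curve
\[
a_i(s)=\sum_{j\le R}\soft_{t_j}(s)\inner{\psi_i}{w_j}w_j\in\cH,
\]
and put $a(b)=\sum_ia_i(b_i)$ for $b\in\R^n$. The squared distance between curve and line is
\[
k_i(s)=\norm{s\psi_i-a_i(s)}^2=\sum_{j\le M}\min\{s^2,t_j^2\}\inner{\psi_i}{w_j}^2 .
\]
By \eqref{eq:spec} and concavity,
\begin{equation}\label{eq:mi}
0<m_i:=\E\,k_i(c_i)\le2\,\E\,\Phi(\psi_i,c_i^2)\le2\,\E\,\Phi(\psi_i,\Lambda_i).
\end{equation}
Define
\[
\pi_i(s)=\big(m_i+k_i(s)\big)\log\big(1+k_i(s)/m_i\big),\qquad
\pen(b)=\norm{\bPsi b-a(b)}^2+20\kappa\sum_i\pi_i(b_i).
\]
Let $\mathcal C$ be the closed set of vectors supported in a member of $\mathcal S$. For $z\in\cH$, let $\hat c=\hat c(z)$ minimize
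\begin{equation}\label{eq:pls}
\norm{z-a(b)}^2+\pen(b)\quad\text{over }b\in\mathcal C .
\end{equation}
The objective is continuous and at least $\frac12\norm{z-\bPsi b}^2$. It is therefore coercive on $\mathcal C$, and a minimizer exists. The function
\[
\Omega(z)=\max_{b\in\mathcal C}\Big\{\inner z{a(b)}-\tfrac12\norm{a(b)}^2-\tfrac12\pen(b)\Big\}
\]
is convex, and $a(\hat c(z))$ is a subgradient at $z$. Hence $\nabla\Omega(z)=a(\hat c(z))$ almost everywhere. Since $\pen\ge0$ and $b=0$ is admissible,
\begin{equation}\label{eq:growth}
0\le\Omega(z)\le\tfrac12\norm z^2,\qquad\norm{\nabla\Omega(z)}\le2\norm z .
\end{equation}

\begin{proposition}\label{prop:grad}
Under Assumption~\ref{ass}, we have $\E\norm{\nabla\Omega(\bA^\dagger y)-x}^2<160\,\kappa\sum_im_i\log(3+\vartheta_i)$.
\end{proposition}

\begin{proof}
The vector $z=\bA^\dagger y$ is the projection of $x$ onto $\cH$ plus $\zeta=\sum_{j\le R}t_j\xi'_jw_j$, with independent standard Gaussian $\xi'_j$. In particular, $z$ has a density on $\cH$. Put $\hat x=a(\hat c(z))$. Since $c\in\mathcal C$ and $a$ takes values in $\cH$, comparing $\hat c$ with $c$ in \eqref{eq:pls} gives
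\begin{equation}\label{eq:basic}
\norm{x-\hat x}^2+\pen(\hat c)\le\norm{x-a(c)}^2+\pen(c)+2\inner\zeta{a(\hat c)-a(c)} .
\end{equation}

For all but finitely many $s$,
\[
\inner\zeta{a_i'(s)}=\sum_{j:\,t_j<|s|}t_j\xi'_j\inner{\psi_i}{w_j}.
\]
As $(t_j)$ is nondecreasing, this is a partial sum of a fixed sequence of independent Gaussian variables. Its variance is at most $k_i(s)$. Lemma~\ref{lem:mart} provides random variables $Y_i\ge0$ with $\E Y_i\le3m_i$ such that $\inner\zeta{a_i'(s)}^2\le5\pi_i(s)+Y_i$ for all these $s$ simultaneously. Since $\pi_i$ is nondecreasing in $|s|$, integration from $c_i$ to $\hat c_i$ yields
\begin{align*}
2\inner\zeta{a(\hat c)-a(c)}
&\le2\sum_i|\hat c_i-c_i|\big(5\pi_i(\hat c_i)+5\pi_i(c_i)+Y_i\big)^{1/2}\\
&\le\frac1{4\kappa}\norm{\hat c-c}^2+\kappa\sum_i\big(20\pi_i(\hat c_i)+20\pi_i(c_i)+4Y_i\big).
\end{align*}
By the second part of Assumption~\ref{ass},
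\[
\frac1{4\kappa}\norm{\hat c-c}^2\le\frac14\norm{\bPsi\hat c-x}^2\le\frac12\norm{x-\hat x}^2+\frac12\norm{\bPsi\hat c-\hat x}^2 .
\]
Insert both estimates into \eqref{eq:basic}. The terms containing $\hat c$ or $\hat x$ are absorbed on the left, and we obtain
\begin{equation}\label{eq:oracle}
\norm{x-\hat x}^2\le4\norm{x-a(c)}^2+80\kappa\sum_i\pi_i(c_i)+8\kappa\sum_iY_i .
\end{equation}

It remains to take expectations. Each vector $c_i\psi_i-a_i(c_i)$ is odd in $c_i$, and the law of $c$ is invariant under changes of individual signs. Hence $\E\norm{x-a(c)}^2=\sum_im_i$. Lemma~\ref{lem:kurt} with $X=c_i^2$ gives $\E k_i(c_i)^2\le\vartheta_im_i^2$. So $W=1+k_i(c_i)/m_i$ satisfies $\E W=2$ and $\E W^2\le3+\vartheta_i$. Jensen's inequality under the probability density $W/2$ yields
\[
\E\,\pi_i(c_i)=m_i\,\E[W\log W]\le2m_i\log\frac{3+\vartheta_i}2 .
\]
The expectation of \eqref{eq:oracle} is thus at most $\kappa\sum_im_i\big(28+160\log\frac{3+\vartheta_i}2\big)$. The claim follows because $28<160\log2$.
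\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower}. By \eqref{eq:growth} and Lemma~\ref{lem:ridge}, the vector $\nabla\Omega(\bA^\dagger y)$ is a mean square limit of finite sums $\sum_k\varphi_k(\inner{\bA^\dagger y}{b_k})b_k$ with $b_k\in\cH\setminus\{0\}$ and bounded smooth $\varphi_k$. Fix such a sum. After rescaling the $b_k$ and changing the $\varphi_k$ accordingly, we may assume $\sum_k\norm{b_k}^2\le1$. Apply Lemma~\ref{lem:complete} with $q_k=(\bA^\top)^\dagger b_k$ and $\tau_k=1$. In the resulting tight DFD, $u_k$ and $v_k$ are positive multiples of $b_k$ and $q_k$, and $\inner y{q_k}=\inner{\bA^\dagger y}{b_k}$. The sum therefore has the form \eqref{eq:rec}, with zero filters on the appended elements. Consequently $\OPT\le\E\norm{\nabla\Omega(\bA^\dagger y)-x}^2$. Proposition~\ref{prop:grad} and \eqref{eq:mi} conclude the proof.
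\end{proof}

\begin{remark}\label{rem:log}
The logarithm is necessary. Take $M=N=1$ and $\bA=\delta=1$. Let $x$ be uniform on $[-a,a]$ with probability $\rho$ and zero otherwise, where $a^2=\frac12\log(1/\rho)$. Then $\vartheta_1=9/(5\rho)$ and $\E\,\Phi(1,\Lambda_1)\le\rho$. The density of $y$ is at least $1-\rho$ times the standard Gaussian density. Bayes' formula and Jensen's inequality give $\E(\E[x|y])^2\le\rho^2a^2e^{a^2}/(1-\rho)=o(\rho a^2)$ as $\rho\to0$. Since $\E x^2=\rho a^2/3$, every estimator has error at least $(\frac16-o(1))\rho\log(1/\rho)$.
\end{remark}

\section{The numerical scheme}

For sparse data we now construct a small decomposition that uses only the filter \eqref{eq:soft}. In this section the following assumption replaces Assumption~\ref{ass}.

\begin{assumption}\label{ass:sparse}
The matrix $\bPsi=[\psi_1,\dots,\psi_n]$ is a Parseval frame for $\R^M$, and $c=\bPsi^\top x$ satisfies
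\[
\PP(c_i\ne0)\le\rho_i,\qquad\E\,cc^\top\preceq\diag(\nu_1,\dots,\nu_n),
\]
where $1\ge\rho_1\ge\dots\ge\rho_n>0$ and $\nu_1\ge\dots\ge\nu_n>0$.
\end{assumption}

Put $r_i=\rho_i\log(e/\rho_i)$. This sequence is also nonincreasing.

\subsection{Regularized vaguelettes and the Kaczmarz recursion}

The vector $p_i$ in Algorithm~\ref{alg} is the minimizer in \eqref{eq:Phi} for $\psi=\psi_i$ and $\lambda=\nu_i/r_i$. Since the amount of regularization depends on $i$, the vectors $\bA^\top p_i$ need not be part of a Parseval frame. The recursion for $q_i$ repairs this.

\begin{algorithm}[ht]
\caption{Direct construction of a data-aware tight DFD}\label{alg}
\begin{algorithmic}[1]
\Require $\bA$, $\delta$, $\bPsi$, $(\rho_i)$, $(\nu_i)$, and a completion parameter $t$
\For{$i=1,\dots,n$}
\State Regularize: $p_i=\bA\big(\bA^\top\bA+(\delta^2r_i/\nu_i)\Id\big)^{-1}\psi_i$.
\State Correct: $q_i=p_i-\sum_{l<i}\big(\inner{\bA^\top p_l}{\bA^\top p_i}-\inner{\psi_l}{\psi_i}\big)q_l$.
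\State Set $\tau_i=\delta\norm{q_i}\sqrt{2\log(e/\rho_i)}$.
\EndFor
\State Discard the indices with $q_i=0$. Return $\alpha$ and $(\bU,\bV,\bD)$ from Lemma~\ref{lem:complete}.
\end{algorithmic}
\end{algorithm}

The algorithm needs one SVD of $\bA$ and $O((n+M+N)^3)$ further operations. By \eqref{eq:active}, it chooses $d_i^{-2}$ proportional to the noise level of the $i$th coefficient times $\sqrt{\log(e/\rho_i)}$. The appended elements serve only to make both frames tight, and their quasi-singular values $t^{\pm1}$ may lie far outside $[\sigma_R,\sigma_1]$.

\subsection{Error analysis}

Dividing a matrix by its norm produces a contraction, but it moves every column. The next lemma shows that the recursion produces a contraction while moving the columns little, simultaneously for all nonincreasing weights.

\begin{lemma}\label{lem:kacz}
Let $\bG=\Id+\bH\in\R^{n\times n}$ have columns of norm at most one, and let $h_i$ be the columns of $\bH$. Let $\bT$ be the strictly upper triangular part of $\bG^\top\bG$, and put $\bL=\Id+\bT$ and $\bZ=\bG\bL^{-1}$. Then $\norm\bZ\le1$. For all nonincreasing nonnegative weights $(\nu_i)$ and $(r_i)$, and all vectors with $[q_1,\dots,q_n]=[p_1,\dots,p_n]\bL^{-1}$,
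\begin{align}
\sum_ir_i\norm{q_i}^2&\le4\sum_ir_i\norm{p_i}^2,\label{eq:noise}\\
\sum_i\nu_i(1-\bZ_{ii})&\le\sum_i\nu_i\big(-\bH_{ii}+3\norm{h_i}^2\big).\label{eq:bias}
\end{align}
\end{lemma}

\begin{proof}
Let $\bG_m$ consist of the first $m$ columns of $\bG$, and let $\bL_m$, $\bT_m$ be the leading $m\times m$ blocks. The diagonal entries of $\bG^\top\bG$ are at most one, so
\[
0\preceq\bG_m^\top\bG_m\preceq\bL_m+\bL_m^\top-\Id=\bL_m^\top\bL_m-\bT_m^\top\bT_m=\bL_m\bL_m^\top-\bT_m\bT_m^\top .
\]
In particular, $\inner{\bL_mb}b\ge\frac12\norm b^2$ for all $b$. We conclude that
\begin{equation}\label{eq:three}
\norm{\bL_m^{-1}}\le2,\qquad\norm{\bG_m\bL_m^{-1}}\le1,\qquad\norm{\bL_m^{-1}\bG_m^\top}\le1 .
\end{equation}
The case $m=n$ gives $\norm\bZ\le1$. By triangularity, $[q_1,\dots,q_m]=[p_1,\dots,p_m]\bL_m^{-1}$. Thus $\sum_{i\le m}\norm{q_i}^2\le4\sum_{i\le m}\norm{p_i}^2$ for every $m$, and summation by parts gives \eqref{eq:noise}.

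Fix $i$ and put $m=i-1$. Let $\mathbf e_i$ be the $i$th unit vector and $b_i=\bG_m^\top\mathbf e_i=(\bH_{il})_{l<i}$. The identity $\bZ\bL=\bG$ gives $\bZ\mathbf e_i=(\Id-\bG_m\bL_m^{-1}\bG_m^\top)(\mathbf e_i+h_i)$. By \eqref{eq:three},
\[
1-\bZ_{ii}=-\bH_{ii}+b_i^\top\bL_m^{-1}b_i+b_i^\top\bL_m^{-1}\bG_m^\top h_i
\le-\bH_{ii}+\tfrac52\norm{b_i}^2+\tfrac12\norm{h_i}^2 .
\]
Finally, monotonicity gives $\sum_i\nu_i\norm{b_i}^2=\sum_{l<i}\nu_i\bH_{il}^2\le\sum_l\nu_l\norm{h_l}^2$. This proves \eqref{eq:bias}.
\end{proof}

\begin{theorem}\label{thm:alg}
Suppose that Assumption~\ref{ass:sparse} holds. For every $\bA$ and $\delta$ and all sufficiently small $t>0$, Algorithm~\ref{alg} returns a tight DFD with $K\le n+2R$ and
\[
\MSE(\cR_\alpha)\le100\,\cF,\qquad\cF:=\sum_{i=1}^nr_i\,\Phi(\psi_i,\nu_i/r_i).
\]
\end{theorem}

\begin{proof}
Let $\bP=[p_1,\dots,p_n]$ and $\bQ=[q_1,\dots,q_n]$. We apply Lemma~\ref{lem:kacz} to $\bH=\bPsi^\top(\bA^\top\bP-\bPsi)$. Since $\bPsi\bPsi^\top=\Id$, the matrix $\bG=\Id+\bH$ satisfies
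\[
\bPsi\bG=\bA^\top\bP,\qquad\bG^\top\bG=\Id-\bPsi^\top\bPsi+\bP^\top\bA\bA^\top\bP .
\]
Its columns have norm at most one because $\norm{\bA^\top p_i}\le\norm{\psi_i}$. The recursion in the algorithm reads $\bQ\bL=\bP$. Hence $\bA^\top\bQ=\bPsi\bZ$ is a contraction, and Lemma~\ref{lem:complete} applies.

We have $\norm{h_i}=\norm{\bA^\top p_i-\psi_i}$ and $\bH_{ii}=\inner{\psi_i}{\bA^\top p_i-\psi_i}$. The two expressions in \eqref{eq:Phi} give
\[
r_i\Phi(\psi_i,\nu_i/r_i)=\nu_i\norm{h_i}^2+\delta^2r_i\norm{p_i}^2=-\nu_i\bH_{ii}.
\]
With $s_i=\delta\norm{q_i}$, Lemma~\ref{lem:kacz} therefore yields
\begin{equation}\label{eq:two}
\sum_ir_is_i^2\le4\cF,\qquad\sum_i\nu_i(1-\bZ_{ii})\le4\cF .
\end{equation}

Write $\bQ^\top y=\bZ^\top c+\zeta$, where $\zeta=\delta\bQ^\top\xi$ is independent of $c$ and $\zeta_i\sim\mathcal N(0,s_i^2)$. The limit in Lemma~\ref{lem:complete} is $\hat x=\bPsi\bZ\soft_\tau(\bZ^\top c+\zeta)$, with thresholds applied componentwise. Since $x=\bPsi c$, and since $\bPsi$, $\bZ$ and $\soft_\tau$ are nonexpansive,
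\begin{equation}\label{eq:split}
\norm{\hat x-x}\le\norm{(\bZ^\top-\Id)c}+\norm{\soft_\tau(c+\zeta)-c}+\norm{(\bZ-\Id)c}.
\end{equation}
As $\bZ$ is a contraction, the $i$th row and the $i$th column of $\bZ-\Id$ have squared norm at most $2(1-\bZ_{ii})$. By Assumption~\ref{ass:sparse} and \eqref{eq:two}, the first and last terms in \eqref{eq:split} each have second moment at most $8\cF$.

For the middle term we use the standard scalar bounds \cite{DJ94}: if $s_i>0$, then
\[
\sup_{b\in\R}\E\big(\soft_{\tau_i}(b+\zeta_i)-b\big)^2\le s_i^2+\tau_i^2,\qquad
\E\soft_{\tau_i}(\zeta_i)^2\le s_i^2e^{-\tau_i^2/(2s_i^2)} .
\]
Thus coordinate $i$ contributes at most $\rho_i(s_i^2+\tau_i^2)+s_i^2\rho_i/e\le4r_is_i^2$. If $s_i=0$, it contributes nothing. By \eqref{eq:two}, the middle term has second moment at most $16\cF$. Minkowski's inequality gives
\[
\E\norm{\hat x-x}^2\le(2\sqrt8+4)^2\cF<94\,\cF .
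\]
Since $\cF>0$, the convergence in Lemma~\ref{lem:complete} completes the proof.
\end{proof}

\begin{corollary}\label{cor:sparse}
Let $(\psi_i)_{i\le M}$ be an orthonormal basis and $x=\sum_i\varepsilon_i\sqrt{\lambda_i}\,Z_i\psi_i$. Here $Z$ is a standard Gaussian vector, and $\varepsilon\in\{0,1\}^M$ is independent of $Z$ with an arbitrary joint law. Suppose that $\rho_i=\PP(\varepsilon_i=1)$ and $\nu_i=\rho_i\lambda_i$ are positive and nonincreasing. Then, for sufficiently small $t$, the output of Algorithm~\ref{alg} has $K\le3M$ and
\[
\sum_i\rho_i\Phi(\psi_i,\lambda_i)\le\OPT\le\MSE(\cR_\alpha)\le100\sum_i\rho_i\log(e/\rho_i)\,\Phi(\psi_i,\lambda_i)\le100\log(e/\rho_M)\,\OPT .
\]
\end{corollary}

\begin{proof}
Apply the Gaussian case of Proposition~\ref{prop:lower} with $\Lambda_i=\varepsilon_i\lambda_i$, and Theorem~\ref{thm:alg} with $\nu_i/r_i\le\lambda_i$.
\end{proof}

The ordering condition holds for the wavelet priors of \cite{ASS98} when the wavelets are listed from coarse to fine scales.

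\begin{remark}\label{rem:robust}
Errors in the data model are not amplified by the conditioning of $\bA$. Fix $\xi$. By \eqref{eq:soft}, the values of $x\mapsto x-\cR_\alpha(\bA x+\delta\xi)$ at $x$ and $x'$ differ by $(\Id-\bU\Theta\bU^\top)(x-x')$ for some diagonal $0\preceq\Theta\preceq\Id$. This map is therefore nonexpansive. If the true law has $2$-Wasserstein distance at most $\epsilon$ from a law satisfying Assumption~\ref{ass:sparse}, the decomposition built for the latter has error at most $(10\sqrt\cF+\epsilon)^2$. This covers approximately sparse signals and a frame $\bPsi$ estimated from training data.
\end{remark}

\section{Examples and applications}

\subsection{The gain over the singular value decomposition}

Let $\OPT_{\mathrm{SVD}}$ be the infimum of the error over all filters when the decomposition is the SVD with right singular vectors $(w_j)$. For data with covariance $\nu\Id$ and noise variance $s$, the error of the Wiener filter is
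\[
\cW(s)=\sum_{j=1}^M\frac{\nu s}{s+\nu\sigma_j^2}.
\]

\begin{corollary}\label{cor:svd}
In Corollary~\ref{cor:sparse}, let $\rho_i=\rho$, $\lambda_i=\lambda$ and $\nu=\rho\lambda$. Whatever the singular vectors are,
\[
\cW(\rho\delta^2)\le\OPT\le\MSE(\cR_\alpha)\le100\,\cW\big(\rho\log(e/\rho)\,\delta^2\big).
\]
If the $\varepsilon_i$ are independent and $\sum_i\inner{\psi_i}{w_j}^4\le\rho$ for all $j\le R$, then also
\[
\tfrac12\cW(\delta^2)\le\OPT_{\mathrm{SVD}}\le\cW(\delta^2).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:spec}, we have $\sum_ir\,\Phi(\psi_i,\nu/r)=\cW(r\delta^2)$ for all $r>0$. The first claim follows from Corollary~\ref{cor:sparse} and Theorem~\ref{thm:alg}.

The Wiener filter is diagonal in the SVD, which gives the upper bound on $\OPT_{\mathrm{SVD}}$. For the lower bound, each direction $w_j$ with $j>R$ contributes $\nu$. Let $j\le R$. Given $\varepsilon$, the coefficient $\inner x{w_j}$ is Gaussian with variance $S=\lambda\sum_i\varepsilon_i\inner{\psi_i}{w_j}^2$. The $j$th filter sees only $\sigma_j\inner x{w_j}$ plus noise of variance $\delta^2$. Its error is thus at least $\E[S/(1+\beta S)]$, where $\beta=\sigma_j^2/\delta^2$. The assumptions give $\E S=\nu$ and $\E S^2\le2\nu^2$. By the Cauchy--Schwarz inequality,
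\[
\E\frac S{1+\beta S}\ge\frac{(\E S)^2}{\E S+\beta\,\E S^2}\ge\frac12\,\frac\nu{1+\beta\nu}.\qedhere
\]
\end{proof}

\begin{example}
Let $M$ be odd, let $(\bA x)_i=(x_i+x_{i+1})/2$ with periodic indices, and use the real Fourier basis for $(w_j)$. Let the entries of $x$ be independent, standard Gaussian with probability $\rho$ and zero otherwise. Take $\delta=\rho$. The singular values are $|\cos(\pi j/M)|$, so $\cW(s)/M\to\rho\sqrt{s/(s+\rho)}$ as $M\to\infty$. In this limit, the error per coordinate has the following order, uniformly in $\rho\in(0,1)$:
\begin{center}
\begin{tabular}{ll}
\hline
Method & Error per coordinate\\
\hline
Best filters in the sparsifying basis $\bU=\Id$ & $\rho$\\
Best filters in the SVD & $\asymp\rho^{3/2}$\\
Algorithm~\ref{alg} with soft thresholding & $\lesssim\rho^2\sqrt{\log(e/\rho)}$\\
Every tight DFD with any filters & $\gtrsim\rho^2$\\
\hline
\end{tabular}
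\end{center}
The last three rows follow from Corollary~\ref{cor:svd}, since $\sum_i\inner{\psi_i}{w_j}^4\le2/M$. For the first, the $i$th filter sees $x_i$ plus Gaussian noise of variance $\delta^2M^{-1}\sum_j\sigma_j^{-2}$, which tends to infinity. So the basis in which the data are sparse and the basis that diagonalizes the operator both lose a power of $\rho$ against Algorithm~\ref{alg}.
\end{example}

\subsection{Comparison with the Bayes estimator}

Let $\MMSE=\E\norm{\E[x|y]-x}^2$. A wavelet--vaguelette decomposition requires Riesz bounds for whole systems of vectors \cite{Don95}. For the best tight DFD, a condition on single atoms is both necessary and sufficient.

\begin{corollary}\label{cor:bayes}
Let $\bA$ be injective, let $(\psi_i)$ be an orthonormal basis, and put
\[
\chi=\max_i\norm{\bA\psi_i}^2\,\norm{(\bA^\top)^\dagger\psi_i}^2\ \ge1 .
\]
Every prior that satisfies Assumption~\ref{ass} in this basis with $\vartheta_i\le\vartheta$ has
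\[
\OPT\le384\,\chi\log(3+\vartheta)\,\MMSE .
\]
Conversely, the supremum of $\OPT/\MMSE$ over nonzero centered Gaussian priors with covariance diagonal in this basis is at least $\chi$.
\end{corollary}

\begin{proof}
Put $n_i=\norm{(\bA^\top)^\dagger\psi_i}^2$. Restricting \eqref{eq:Phi} to multiples of $(\bA^\top)^\dagger\psi_i$ gives
\[
\Phi(\psi_i,\lambda)\le\frac{\lambda\delta^2}{\delta^2+\lambda/n_i}\le\chi\,\frac{\lambda\delta^2}{\delta^2+\lambda\norm{\bA\psi_i}^2}.
\]
If $\Lambda$ and all $c_l$ with $l\ne i$ are revealed, estimating $c_i$ reduces to \eqref{eq:model} with the $1\times1$ matrix $\norm{\bA\psi_i}$. The posterior mean is then bounded, so it is an admissible filter. Proposition~\ref{prop:lower} yields
\[
\MMSE\ge\frac56\sum_i\E\frac{\Lambda_i\delta^2}{\delta^2+\Lambda_i\norm{\bA\psi_i}^2},
\]
and Theorem~\ref{thm:main} proves the first claim. For the second, take $x=\sqrt\lambda\,Z\psi_i$ with a standard Gaussian $Z$ and let $\lambda\to\infty$. Then $\OPT\ge\Phi(\psi_i,\lambda)\to\delta^2n_i$, whereas $\MMSE\to\delta^2/\norm{\bA\psi_i}^2$.
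\end{proof}

\section{Conclusion}

Under Gaussian white noise and Assumption~\ref{ass}, the best error of a data-aware tight DFD is $\sum_i\E\,\Phi(\psi_i,\Lambda_i)$, up to constants, the restricted condition number of the dictionary and the logarithm of the kurtosis. For ordered Gaussian spike-and-slab priors in an orthonormal basis, this level is reached by an explicit decomposition with at most $3M$ elements and soft thresholding. More redundancy or more elaborate filters can then gain at most a logarithmic factor.

We do not know whether polynomially many frame elements suffice for every prior in Assumption~\ref{ass}. It also remains open to determine the optimal error for noncanonical dual frames, where the symmetry \eqref{eq:sym} is lost.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:mart}
Let $S_0=0,S_1,\dots,S_R$ be the partial sums of independent centered Gaussian variables, let $n_l=\E S_l^2$, and let $m>0$. There is a random variable $Y\ge0$ with $\E Y\le3m$ such that
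\[
S_l^2\le5(m+n_l)\log(1+n_l/m)+Y\qquad\text{for all }l.
\]
\end{lemma}

\begin{proof}
Put $g_l=1+n_l/m$. Averaging the martingales $\exp(\eta S_l-\eta^2n_l/2)$ over $\eta\sim\mathcal N(0,1/m)$ gives the positive martingale $X_l=g_l^{-1/2}\exp(S_l^2/(2mg_l))$, with $X_0=1$. By the maximal inequality, $W=\max_l\sqrt{X_l}$ satisfies $\PP(W>s)\le s^{-2}$, so $\E W\le2$. Using $\log s\le s/e$, we obtain
\[
S_l^2\le mg_l(\log g_l+4\log W)=5mg_l\log g_l+4mg_l\log(W/g_l)\le5mg_l\log g_l+4mW/e .
\]
Take $Y=4mW/e$, and note that $8/e<3$.
\end{proof}

\begin{lemma}\label{lem:kurt}
Let $X\ge0$ satisfy $0<\E X^2<\infty$. Let $h\ge0$ be nondecreasing, with $h(0)=0$ and $h(s)/s$ nonincreasing. Then
$\E h(X)^2\,(\E X)^2\le(\E h(X))^2\,\E X^2$.
\end{lemma}

\begin{proof}
Under the probability density $X/\E X$, Chebyshev's association inequality shows that $h(X)/X$ has nonpositive covariance with both $h(X)$ and $X$. This means
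\[
\E h(X)^2\,\E X\le\E[Xh(X)]\,\E h(X),\qquad\E[Xh(X)]\,\E X\le\E X^2\,\E h(X).
\]
Combining the two inequalities gives the claim.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $z$ be a square integrable random vector with a density on $\cH$, and let $\Omega$ be locally Lipschitz and satisfy \eqref{eq:growth}. Then $\nabla\Omega(z)$ is a mean square limit of finite sums $\sum_k\varphi_k(\inner z{b_k})b_k$ with $b_k\in\cH\setminus\{0\}$ and bounded smooth $\varphi_k$.
\end{lemma}

\begin{proof}
Let $\eta$ be smooth, compactly supported and equal to one near the origin. The gradients of $\eta(\cdot/s)\Omega$ are bounded by $C\norm\cdot$, uniformly in $s$, and converge to $\nabla\Omega$ almost everywhere as $s\to\infty$. By dominated convergence, we may assume that $\Omega$ is Lipschitz and compactly supported. Extending it periodically from a large cube changes its bounded gradient only on a set of small probability, so we may assume that $\Omega$ is Lipschitz and periodic. The gradients of its Fej\'er means are uniformly bounded and converge to $\nabla\Omega$ in $L^2$ of the cube. A subsequence converges almost everywhere, hence in mean square at $z$. The gradient of a trigonometric polynomial has the required form.
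\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ASS98} F.~Abramovich, T.~Sapatinas and B.~W. Silverman. Wavelet thresholding via a Bayesian approach. \emph{J. R. Stat. Soc. B} 60 (1998), 725--749.
\bibitem{ADLRS} G.~S. Alberti, E.~De Vito, M.~Lassas, L.~Ratti and M.~Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. \emph{NeurIPS} 34 (2021).
\bibitem{BBLT} S.~Banert, C.~Brauer, D.~Lorenz and L.~Tondji. Why the noise model matters: A performance gap in learned regularization. arXiv:2510.12521, 2025.
\bibitem{BM01} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3 (2001), 203--268.
\bibitem{BK23} M.~Burger and S.~Kabri. Learned regularization for inverse problems: Insights from a spectral model. arXiv:2312.09845, 2023.
\bibitem{CD02} E.~J. Cand\`es and D.~L. Donoho. Recovering edges in ill-posed inverse problems: Optimality of curvelet frames. \emph{Ann. Statist.} 30 (2002), 784--842.
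\bibitem{Don95} D.~L. Donoho. Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2 (1995), 101--126.
\bibitem{DJ94} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81 (1994), 425--455.
\bibitem{EFLSH} A.~Ebner, J.~Frikel, D.~Lorenz, J.~Schwab and M.~Haltmeier. Regularization of inverse problems by filtered diagonal frame decomposition. \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 66--83.
\bibitem{EH24} A.~Ebner and M.~Haltmeier. Convergence of non-linear diagonal frame filtering for regularizing inverse problems. \emph{Inverse Problems} 40(5) (2024).
\bibitem{ELS} A.~Ebner, D.~Lorenz and M.~Staudigl. Computing data-aware diagonal frame decompositions. arXiv:2610.35691, 2026.
\bibitem{Fel} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
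\bibitem{FH20} J.~Frikel and M.~Haltmeier. Sparse regularization of inverse problems by operator-adapted frame thresholding. \emph{Trends in Mathematics} (2020), 163--178. arXiv:1909.09364.
\bibitem{Gao15} J.~Gao. Quantum union bounds for sequential projective measurements. \emph{Phys. Rev. A} 92 (2015), 052331.
\bibitem{GL95} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.
\bibitem{HS05} R.~Haller and R.~Szwarc. Kaczmarz algorithm in Hilbert space. \emph{Studia Math.} 169 (2005), 123--132.
\bibitem{KM03} J.~Kalifa and S.~Mallat. Thresholding estimators for linear inverse problems and deconvolutions. \emph{Ann. Statist.} 31 (2003), 58--109.
\bibitem{KPPW} G.~Kerkyacharian, P.~Petrushev, D.~Picard and T.~Willer. Needlet algorithms for estimation in inverse problems. \emph{Electron. J. Stat.} 1 (2007), 30--76.
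\bibitem{KwM01} S.~Kwapie\'n and J.~Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. \emph{Studia Math.} 148 (2001), 75--86.
\bibitem{LSS09} M.~Lassas, E.~Saksman and S.~Siltanen. Discretization-invariant Bayesian inversion and Besov space priors. \emph{Inverse Probl. Imaging} 3 (2009), 87--122.
\bibitem{Li14} K.~Li. Second-order asymptotics for quantum hypothesis testing. \emph{Ann. Statist.} 42 (2014), 171--189.
\bibitem{NCB04} R.~Neelamani, H.~Choi and R.~Baraniuk. ForWaRD: Fourier-wavelet regularized deconvolution for ill-conditioned systems. \emph{IEEE Trans. Signal Process.} 52 (2004), 418--433.
\bibitem{NS09} M.~Nussbaum and A.~Szko\l a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37 (2009), 1040--1057.
\bibitem{RS19} E.~T. Reehorst and P.~Schniter. Regularization by denoising: Clarifications and new interpretations. \emph{IEEE Trans. Comput. Imaging} 5 (2019), 52--67.
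\bibitem{RS70} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41 (1970), 1410--1429.
\end{thebibliography}

\end{document}
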